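\documentclass{amsart}
\usepackage{fullpage}
\usepackage{stmaryrd}
\usepackage{tikz}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\cur}[1]{\llbracket #1\rrbracket}

\title{Stable non-uniqueness of optimal transport paths with capacity induced cost.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article shows that the existence theorem of Sun and Xia for the cost $\M_{\alpha,c}$, $0<\alpha<1$, cannot be strengthened to uniqueness or finiteness, even for generic finitely atomic data in the plane. For explicit data with atoms of mass $c/2$ and $c$, we prove that the optimal transport paths are parametrized by a Gelfand--Tsetlin polytope. For every $d\ge1$ we then construct an open set of planar data, with a fixed number of atoms whose positions and masses both vary, on which the optimal paths are parametrized by a polytope of dimension $d$. The total mass can be taken below any given number larger than $2c$. With larger total mass, the dimension can grow quadratically in the number of atoms.
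\end{abstract}

\maketitle

\section{Introduction}

Ramified optimal transport looks for the cheapest network that carries one measure onto another when moving mass in bulk is rewarded. In the formulation of Xia \cite{xia}, the competitors for two measures $\mu^-,\mu^+$ of equal mass form the set $Path(\mu^-,\mu^+)$ of rectifiable $1$-currents $T=\underline{\underline{\tau}}(M,\theta,\xi)$ with $\partial T=\mu^+-\mu^-$. Their cost is $\M_\alpha(T)=\int_M\theta^\alpha\,d\mathcal H^1$.

To model carriers of limited capacity $c>0$, Sun and Xia \cite{SX}, continuing \cite{XS}, replace this cost by
\begin{equation}\label{eq:cost}
\M_{\alpha,c}(T)=c^\alpha\int_M \left\lfloor\frac{\theta}{c}\right\rfloor+\left(\frac{\theta}{c}-\left\lfloor\frac{\theta}{c}\right\rfloor\right)^\alpha d\mathcal H^1 .
\end{equation}
They prove that minimizers exist \cite[Theorem 3.4]{SX}. Under a condition on the cycles of a path, they replace it at no extra cost by a sum of two cycle-free paths \cite[Theorem 4.3]{SX}. They also show that the fully loaded arcs of a minimizer are straight \cite[Corollary 4.6]{SX}.

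Without a capacity, much more than existence is known. Caldini, Marchese and Steinbr\"uchel proved that finitely atomic data with integer masses have only finitely many $\M_\alpha$ minimizers \cite[Lemma 3.7]{CMS}. They also proved uniqueness for a Baire generic boundary \cite[Theorem 1.1]{CMS}. For the planar Steiner problem, the minimizer is unique for generic positions of a fixed number of points \cite{IT,BCRT}.

This article shows that, with a capacity, the data can fail to determine the network in a way that survives every small change of the positions and masses of the atoms. We work in $\R^2$, with any $0<\alpha<1$ and $c>0$. There are two main results.

The first is an exactly solvable family (Theorem \ref{thm:GT}). Given $\lambda\in[0,1]^n$ and $w\in(0,1)^n$, we place $2n$ sources of mass $c/2$ and $n$ targets of mass $c$, and we prove an explicit lower bound for the cost. The bound is attained exactly when $w$ is the diagonal of a Hermitian matrix with spectrum $\lambda$. In that case the optimal paths are parametrized by the Gelfand--Tsetlin polytope $GT(\lambda,w)$.

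The second is the failure of generic uniqueness for a fixed number of atoms (Theorem \ref{thm:open}). For $n\ge2$ and $k\ge2n$ there is a nonempty open set of data with $4k$ atoms on which the optimal paths are parametrized by a polytope of dimension $(n-1)(k-n-1)$. The total mass is below any prescribed number larger than $nc$. None of these paths is cycle-free, so the two cycle-free paths of \cite{SX} cannot be replaced by one, even generically. Their fully loaded arcs are straight, but slide freely.

Cycles in minimizers of non-concave costs were exhibited by Brancolini and Wirth \cite[Remark 2.8]{BW}, and they also occur in multi-material transport \cite{LSW}. Our networks are honeycombs in the sense of Knutson and Tao \cite{KT}. The inflation of a hexagon with fixed outer edges, and the link between honeycombs and interlacing patterns, are known from that theory. Our lower bound adapts the idea of calibrating currents with coefficients in a group, due to Marchese and Massaccesi \cite{MM}. Pluda and Pozzetta \cite{PP} used that idea to show that planar networks with $120^\circ$ junctions minimize length in suitable classes. What is new here is that whole polytopes of honeycombs are the global minimizers of \eqref{eq:cost}, that there are no other minimizers, and that this holds on an open set of data.

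In Section 2 we collect the known results that we use. In Section 3 we bound the cost from below by a problem on trees with masses modulo $c$. In Section 4 we determine the cases of equality for a class of data, and obtain Gelfand--Tsetlin polytopes. In Section 5 we make the construction stable under perturbation.

\section{Preliminaries}

We refer to \cite{Simon} for currents. All currents have compact support in $\R^2$, sets of currents carry the weak topology, and $\M$ denotes mass. For a Lipschitz curve $\gamma$, $\cur{\gamma}$ is the associated current. We allow signed multiplicities, identifying $(\theta,\xi)$ with $(-\theta,-\xi)$. A rectifiable current is \emph{cycle-free} if no nonzero rectifiable cycle has absolute multiplicity at most $|\theta|$ almost everywhere. For a finite graph this means that its support contains no loop.

We put $\uu=(1,0)$, write $h(x)$ for the second coordinate, or \emph{height}, of $x$, and let $\wedge$ denote the determinant of two vectors. For $b=\mu^+-\mu^-$ we set
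$$\ell(b)=\int \uu\cdot x\,db(x).$$
Thus $\int_M\theta\,\uu\cdot\xi\,d\mathcal H^1=\ell(b)$ whenever $\partial T=b$.

Throughout, $0<\alpha<1$. Since $\M_{\alpha,c}(T)=c^\alpha\M_{\alpha,1}(T/c)$, we take $c=1$ in all proofs and write
$$\M_H(T)=\M_{\alpha,1}(T)=\int_MH(\theta)\,d\mathcal H^1,\qquad H(\theta)=\lfloor|\theta|\rfloor+(|\theta|-\lfloor|\theta|\rfloor)^\alpha .$$
The function $H$ is even, continuous, increasing on $[0,\infty)$, and satisfies $H(\theta)\ge|\theta|$. It is concave only between consecutive integers, but it is subadditive. To see this, it suffices to take $a,a'\in[0,1)$. If $a+a'\le1$, use the subadditivity of $t^\alpha$. Otherwise concavity of $t^\alpha$ gives $1+(a+a'-1)^\alpha\le a^\alpha+a'^\alpha$. Hence $\M_H$ is subadditive, and the following result applies.

\begin{proposition}[{\cite[Theorem 1.2]{CFM}}]\label{prop:CFM}
Let $T$ be a rectifiable $1$-current with $\M_H(T)<\infty$ and finitely atomic boundary, and let $\eta>0$. Then $T=P+\partial W$, where $P$ is polyhedral, $\M_H(P)<\M_H(T)+\eta$, $\M(W)<\eta$, and $W$ is supported within distance $\eta$ of the support of $T$.
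\end{proposition}

For a finite list $y$ of real numbers, $|y|$ denotes the sum of its entries. Let $\lambda_1\le\dots\le\lambda_n$ and $w\in\R^n$. The \emph{Gelfand--Tsetlin polytope} $GT(\lambda,w)$ consists of the arrays with rows $y^j=(y^j_1,\dots,y^j_j)$, $0\le j\le n$, such that
$$y^n=\lambda,\qquad y^j_q\le y^{j-1}_q\le y^j_{q+1},\qquad |y^j|-|y^{j-1}|=w_j .$$
The next statement combines Cauchy's interlacing theorem, its converse, and the Schur--Horn theorem; see \cite[Section 4.3]{HJ}.

\begin{proposition}\label{prop:SH}
$GT(\lambda,w)$ is nonempty if and only if $w$ is the diagonal of a Hermitian matrix with spectrum $\lambda$. Equivalently, $w$ lies in the convex hull of the permutations of $\lambda$.
\end{proposition}

\section{A lower bound for the capacity induced cost.}

\begin{definition}
For $\rho\in\R$ and $v\in\R^2$, let
$$K_\rho=\{p\in\R^2:\ |p+\theta\uu|\le H(\theta)\text{ for all }\theta\in\rho+\Z\},\qquad N_\rho(v)=\max_{p\in K_\rho}p\cdot v .$$
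\end{definition}

The set $K_\rho$ depends only on $\rho$ modulo $1$, and $K_{-\rho}=-K_\rho$, $K_0=\{0\}$. The function $N_\rho$ is convex and positively homogeneous, and
\begin{equation}\label{eq:basic}
H(\theta)|v|\ge\theta\,\uu\cdot v+N_\theta(v).
\end{equation}

\begin{lemma}\label{lem:lens}
Let $0<\rho<1$.
\begin{itemize}
\item[(a)] $K_\rho$ is the intersection of the two discs
\begin{equation}\label{eq:lens}
|p+\rho\uu|\le\rho^\alpha,\qquad |p-(1-\rho)\uu|\le(1-\rho)^\alpha .
\end{equation}
If $p\in K_\rho$ is not horizontal, then $|p+\theta\uu|<H(\theta)$ for all $\theta\in\rho+\Z$ other than $\rho$ and $\rho-1$.
\item[(b)] $N_\rho(v)\ge g(\rho)|v|$, where $g(\rho)=\min\{\rho^\alpha-\rho,\ (1-\rho)^\alpha-(1-\rho)\}>0$.
\item[(c)] For $\rho,\rho'$ in a compact subset of $(0,1)$, we have $|N_\rho(v)-N_{\rho'}(v)|\le C|\rho-\rho'||v|$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $H(\theta+1)=H(\theta)+1$ for $\theta\ge0$, and $H(\theta-1)=H(\theta)+1$ for $\theta\le0$. So (a) follows from the triangle inequality. Both discs contain the disc of radius $g(\rho)$ about $0$, which gives (b). For $p\in K_\rho$, $t\in[0,1]$ and $\theta\in\{\rho,\rho-1\}$,
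$$|(1-t)p+\theta\uu|\le(1-t)H(\theta)+t|\theta|\le H(\theta)-tg(\rho).$$
The centers and radii in \eqref{eq:lens} are locally Lipschitz in $\rho$. Hence $(1-C|\rho-\rho'|)K_\rho\subset K_{\rho'}$ for $\rho'$ near $\rho$, and (c) follows.
\end{proof}

Let $b=\sum_{i=0}^rm_i\delta_{z_i}$, with $r\ge2$, distinct points $z_i$, and nonzero masses of sum $0$. For $S\subset\{0,\dots,r\}$ put $m(S)=\sum_{i\in S}m_i$.

A \emph{tree for $b$} is an abstract tree $G$ whose leaves are labelled $0,\dots,r$ and whose other vertices have degree $3$. There are finitely many such trees. A \emph{placement} $x$ assigns a point of $\R^2$ to each vertex, with $z_i$ assigned to leaf $i$. For an oriented edge $e$ from $e^-$ to $e^+$, let $S_e$ be the set of leaves on the side of $e^+$, and let $m_e=m(S_e)$. Define
$$E_G(x)=\sum_eN_{m_e}(x_{e^+}-x_{e^-}),\qquad E(b)=\inf_{G,x}E_G(x).$$
The sum does not depend on the orientations, and it depends on the masses only modulo $1$.

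\begin{proposition}\label{prop:lower}
Every rectifiable current $T$ with $\partial T=b$ satisfies
$$\M_H(T)\ge\ell(b)+E(b).$$
If equality holds, then there are a tree $G$, a placement $x$, and Lipschitz curves $\gamma_e$ from $x_{e^-}$ to $x_{e^+}$, such that $T-\sum_em_e\cur{\gamma_e}$ is integer rectifiable and $\sum_e\int N_{m_e}(\dot\gamma_e)\le E(b)$.
\end{proposition}

\begin{proof}
The set $\Lambda=\{m(S):S\subset\{0,\dots,r\}\}+\Z$ is discrete and periodic. Let $\delta>0$ be the least distance between two of its points. We regard a polyhedral current with boundary $b$ as a finite embedded graph having the atoms among its vertices.

\emph{Step 1.} Let $P$ be such a current, and assume that its edges of non-integer multiplicity form a forest $F$. Add the remaining atoms to $F$ as isolated vertices. Sum the balance equations over the part of a component lying beyond a given edge. This shows that the multiplicity of the edge is congruent modulo $1$ to the mass of the atoms in that part. Similarly, each component has integer total mass, and each leaf of $F$ is an atom. In particular all multiplicities of $P$ lie in $\Lambda$, and $F$ has length at most $\M_H(P)/\delta$.

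Join the components into one abstract tree by adding straight segments between atoms. Using constant curves, make each atom a leaf and split the vertices of degree greater than $3$. Then suppress the vertices of degree $2$. We obtain a tree $G$ for $b$, with a polygonal curve $\gamma_e$ for each edge. The number $m_e$ is an integer on the added segments, and it is congruent to the multiplicity of $P$ on the curves in $F$. Thus $P-\sum m_e\cur{\gamma_e}$ is an integer polyhedral cycle. By \eqref{eq:basic} and the convexity of $N_\rho$,
\begin{equation}\label{eq:forest}
\M_H(P)\ge\ell(b)+\sum_e\int N_{m_e}(\dot\gamma_e)\ge\ell(b)+E(b).
\end{equation}

\emph{Step 2.} Let $P$ be any polyhedral current with boundary $b$, and let $\theta$ be its multiplicity. The currents on the same graph, with boundary $b$ and multiplicity $\theta'$ satisfying $\lfloor\theta\rfloor\le\theta'\le\lceil\theta\rceil$, form a polytope. At a vertex of this polytope the non-integer edges form a forest, since otherwise we could add a small circulation of either sign.

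Write $P$ as the expectation of a random vertex $P'$. On each edge $\theta'$ takes values in $\Lambda$, by Step 1. If $\theta''$ is an independent copy, then
$$\operatorname{Var}\theta'=\tfrac12\mathbb E|\theta'-\theta''|^2\ge\tfrac\delta2\,\mathbb E|\theta'-\theta''|\ge\tfrac\delta2\,\mathbb E|\theta'-\theta|.$$
The function $H(t)+\frac12\alpha(1-\alpha)t^2$ is concave between consecutive integers. Apply Jensen's inequality on each edge, multiply by its length, and sum. We find that some vertex $P'$ satisfies
\begin{equation}\label{eq:round}
\M_H(P')+\tfrac14\alpha(1-\alpha)\delta\,\M(P'-P)\le\M_H(P).
\end{equation}

\emph{Step 3.} We may assume $\M_H(T)<\infty$. Proposition \ref{prop:CFM} gives polyhedral currents $P_\nu\rightharpoonup T$ with boundary $b$ and $\M_H(P_\nu)\le\M_H(T)+o(1)$. Applying \eqref{eq:round} to $P_\nu$ and \eqref{eq:forest} to $P'_\nu$ proves the inequality.

If equality holds, the same estimates give $\M(P'_\nu-P_\nu)\to0$, so $P_\nu'\rightharpoonup T$. The curves associated with $P'_\nu$ have bounded length. Along a subsequence the tree is fixed, and these curves, parametrized with constant speed, converge uniformly. The functionals $\int N_{m_e}(\dot\gamma_e)$ are lower semicontinuous under this convergence. The integer cycles from Step 1 have bounded mass, so their limit is integer rectifiable by the Federer--Fleming closure theorem.
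\end{proof}

\section{Polytopes of optimal transport paths.}

For $0<\rho<1$, the two circles in \eqref{eq:lens} cross at the points
$$\pi^\pm(\rho)=(\beta(\rho),\pm s(\rho)),\qquad \beta(\rho)=\tfrac12\left(1+\rho^{2\alpha}-(1-\rho)^{2\alpha}\right)-\rho,\qquad s(\rho)>0 .$$
The outer normals to the discs at these points are
$$U^\pm=\pi^\pm+\rho\uu,\qquad V^\pm=\pi^\pm-(1-\rho)\uu ,$$
of lengths $\rho^\alpha$ and $(1-\rho)^\alpha$. Since $0<\beta+\rho<1$, the vectors $U^\pm$ point to the right and $V^\pm$ point to the left.

A \emph{bar} is a triple $(z^-,z^+,\rho)$, with $0<\rho<1$, for which $v=z^+-z^-$ is of one of the following two kinds. In each case $p$ denotes the point of $K_\rho$ with $p\cdot v=N_\rho(v)$.
\begin{itemize}
\item The bar is \emph{flat} if $v$ is a combination of $U^+$ and $U^-$ with positive coefficients. Then $p=\rho^\alpha v/|v|-\rho\uu$, and $p$ lies strictly inside the second disc in \eqref{eq:lens}. We let $Q$ be the segment $[z^-,z^+]$.
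\item The bar is an ascending \emph{gate} if $v$ is a combination of $U=U^+$ and $V=V^+$ with positive coefficients. Then $p=\pi^+$. We let $Q$ be the parallelogram with diagonal $[z^-,z^+]$ and sides parallel to $U$ and $V$. A descending gate is defined in the same way with $U^-,V^-,\pi^-$.
\end{itemize}
Both conditions are open. The equality $N_\rho(v')=p\cdot v'$ holds exactly when $v'$ lies in the normal cone of $K_\rho$ at $p$. Consequently
\begin{equation}\label{eq:Q}
Q=\{x:\ N_\rho(x-z^-)+N_\rho(z^+-x)=N_\rho(v)\}.
\end{equation}
For the same reason, a curve $\Gamma$ from $z^-$ to $z^+$ with $\int N_\rho(\dot\Gamma)=N_\rho(v)$ has its velocity in that cone. For a flat bar it traces the segment $Q$. For a gate it is a Lipschitz graph over the height, contained in $Q$.

\begin{definition}\label{def:frame}
A \emph{frame} $\Sigma$ consists of the following.
\begin{itemize}
\item[(1)] Finitely many bars $(z_i^-,z_i^+,\rho_i)$, whose regions $Q_i$ pairwise share at most one point. We index the gates among them by $j=1,\dots,k$. We require $Q_j$ to lie strictly to the left of $Q_{j+1}$, and the intervals $I_j=h(Q_j)$ to satisfy $I_1\subset\dots\subset I_k$.
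\item[(2)] A \emph{type} $\kappa_j\in\{1,0,-1\}$ for each gate. We put $\zeta_j=-\delta_{z_j^+}$, $\zeta_j=0$ or $\zeta_j=\delta_{z_j^-}$, respectively.
\item[(3)] Unit sources on a vertical line to the left of $Q_1$, with a list $y^0$ of heights in $I_1$. Unit targets on a vertical line to the right of $Q_k$, with a list $y^k$ of heights. Either list may be empty.
\end{itemize}
We require that the numbers $n_j=\#y^0+\kappa_1+\dots+\kappa_j$ be nonnegative, with $n_k=\#y^k$. The \emph{boundary} of the frame is
$$b=\sum_i\rho_i(\delta_{z_i^+}-\delta_{z_i^-})+\sum_j\zeta_j+(\text{unit targets})-(\text{unit sources}),$$
and its \emph{energy} is $E_\Sigma=\sum_iN_{\rho_i}(v_i)=\sum_ip_i\cdot v_i$.

The frame is \emph{minimal} if the following holds whenever $E_G(x)\le E_\Sigma$. The tree $G$ contains edge-disjoint paths, one for each bar. The $i$-th path runs from a vertex placed at $z_i^-$ to a vertex placed at $z_i^+$, and $m_e\equiv\rho_i \pmod 1$ along it.
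\end{definition}

A \emph{pattern} for a frame is a choice of nondecreasing lists $y^j$ of length $n_j$, for $0<j<k$, subject to the following conditions at each gate. Suppose that gate $j$ ascends. Let $a_1,\dots,a_l$ be the entries of $y^{j-1}$, followed by $h(z_j^+)$ if $\kappa_j=1$. Let $o_1,\dots,o_l$ be the entries of $y^j$, preceded by $h(z_j^-)$ if $\kappa_j=-1$. We require
\begin{equation}\label{eq:interlace}
h(z_j^-)\le o_1\le a_1\le o_2\le\dots\le o_l\le a_l\le h(z_j^+),
\end{equation}
\begin{equation}\label{eq:sum}
\sum_q(a_q-o_q)=U_j\wedge v_j .
\end{equation}
For a descending gate, the rows are read in decreasing order and the inequalities in \eqref{eq:interlace} are reversed, while \eqref{eq:sum} is unchanged. The patterns form a compact convex polytope $\mathcal P$, possibly empty.

Since $V_j=U_j-\uu$, writing $v_j=tU_j+t'V_j$ gives $U_j\wedge v_j=h(t'V_j)$. Thus \eqref{eq:sum} says that there is a zigzag $\Gamma_j$ from $z_j^-$ to $z_j^+$ which has direction $V_j$ at the heights between $o_q$ and $a_q$, and direction $U_j$ at all other heights. For $y\in\mathcal P$, let $T_y$ be the sum of the following segments:
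\begin{itemize}
\item the flat bars, with multiplicities $\rho_i$;
\item the zigzags $\Gamma_j$, with multiplicity $\rho_j$ in direction $U_j$ and $\rho_j-1$ in direction $V_j$;
\item for each entry of $y^j$, a horizontal segment of multiplicity $1$ at that height, from $\Gamma_j$ to $\Gamma_{j+1}$.
\end{itemize}
Here $\Gamma_0$ and $\Gamma_{k+1}$ stand for the two vertical lines in Definition \ref{def:frame}(3). Every segment carries mass to the right; see Figure \ref{fig:hex}.

\begin{proposition}\label{prop:frame}
Let $b$ be the boundary of a minimal frame $\Sigma$. Every rectifiable current $T$ with $\partial T=b$ satisfies $\M_H(T)\ge\ell(b)+E_\Sigma$. The map $y\mapsto T_y$ is a homeomorphism from $\mathcal P$ onto the set of those $T$ for which equality holds.
\end{proposition}

\begin{proof}
Minimality and the triangle inequality give $E(b)\ge E_\Sigma$. So the bound follows from Proposition \ref{prop:lower}.

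\emph{Each $T_y$ attains the bound.} Parametrize $\Gamma_j$ by height. The weighted zigzag has boundary
$$\rho_j(\delta_{z_j^+}-\delta_{z_j^-})-\sum_q\left(\delta_{\Gamma_j(a_q)}-\delta_{\Gamma_j(o_q)}\right).$$
The horizontal segments cancel the last sum, except for the term $\zeta_j$. Hence $\partial T_y=b$. A segment with vector $v'$ and multiplicity $\theta$ costs exactly $(p_i+\theta\uu)\cdot v'$ if it belongs to the $i$-th bar. It costs $\uu\cdot v'$ if it is one of the horizontal unit segments. These costs add up to
\begin{equation}\label{eq:costTy}
\ell(b)+\sum_ip_i\cdot v_i ,
\end{equation}
and subadditivity gives $\M_H(T_y)\le\ell(b)+E_\Sigma$.

\emph{Directions in the case of equality.} Suppose that $T$ attains the bound. Then $E(b)=E_\Sigma$, and Proposition \ref{prop:lower} provides $G$, $x$ and curves $\gamma_e$ with $E_G(x)\le E_\Sigma$. Concatenate the curves along the paths given by minimality. We get curves $\Gamma_i$ from $z_i^-$ to $z_i^+$ with $\int N_{\rho_i}(\dot\Gamma_i)=N_{\rho_i}(v_i)$. Every other $\gamma_e$ with $m_e\notin\Z$ is constant, by Lemma \ref{lem:lens}(b). Therefore $T-\sum\rho_i\cur{\Gamma_i}$ is integer rectifiable. The arcs $\Gamma_i\subset Q_i$ are simple and overlap only in null sets.

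Orient $T$ along each $\Gamma_i$ by the tangent of $\Gamma_i$. Almost everywhere on $\Gamma_i$ we have $\theta\in\rho_i+\Z$, and so
$$H(\theta)\ge|p_i+\theta\uu|\ge(p_i+\theta\uu)\cdot\xi .$$
Elsewhere $H(\theta)=|\theta|\ge\theta\,\uu\cdot\xi$. The right-hand sides integrate to $\ell(b)+E_\Sigma$, so all these inequalities are equalities almost everywhere. By Lemma \ref{lem:lens}(a), this has three consequences.
\begin{itemize}
\item Off the arcs, $\theta\xi=|\theta|\uu$.
\item On a flat bar, $\theta\ge\rho_i$, with equality unless the bar is horizontal.
\item On a gate, $(\theta,\xi)$ is either $(\rho_j,U_j/|U_j|)$ or $(\rho_j-1,V_j/|V_j|)$.
\end{itemize}
Let $A_j\subset I_j$ be the set of heights at which the second alternative holds. Then
\begin{equation}\label{eq:T}
T=\sum_i\rho_i\cur{\Gamma_i}-\sum_j\cur{\Gamma_j|_{A_j}}+\sigma\uu
\end{equation}
for a finite nonnegative measure $\sigma$ with compact support.

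\emph{Interlacing.} Take the boundary of \eqref{eq:T}. The horizontal derivative of $\sigma$ vanishes outside the gate regions and the two vertical lines. So in the open vertical strip between the $j$-th and the $(j+1)$-st of these sets, $\sigma=\mathcal L^1\otimes\nu_j$ for a finite measure $\nu_j\ge0$. To the left of the first line and to the right of the last, $\sigma$ vanishes.

We test the boundary identity with the product of a function $\psi$ of the height and a cutoff in the first coordinate. A cutoff around each vertical line shows that $\nu_0$ and $\nu_k$ are the counting measures of $y^0$ and $y^k$. Now use a cutoff around an ascending gate $j$; the descending case follows by reflection. We get
$$\int\psi\,d\nu^{\rm in}-\int\psi\,d\nu^{\rm out}=\int_{A_j}\psi'(t)\,dt .$$
Here $\nu^{\rm in}$ is $\nu_{j-1}$, with a unit atom added at $h(z_j^+)$ if $\kappa_j=1$. Likewise $\nu^{\rm out}$ is $\nu_j$, with a unit atom added at $h(z_j^-)$ if $\kappa_j=-1$. Equivalently, the two measures have equal mass and
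\begin{equation}\label{eq:count}
\nu^{\rm out}((-\infty,t])-\nu^{\rm in}((-\infty,t])=\mathbf 1_{A_j}(t)\quad\text{for almost every }t.
\end{equation}

By induction on $j$, the distribution function of $\nu_j$ is integer valued. Thus $\nu_j$ is the counting measure of a list $y^j$ of length $n_j$. Since $\nu_j=\nu_{j-1}$ outside $I_j$ and the intervals are nested, the same induction shows that $y^{j-1}$ and $y^j$ lie in $I_j$. The left side of \eqref{eq:count} takes only the values $0$ and $1$. This gives \eqref{eq:interlace}, and $A_j=\bigcup_q[o_q,a_q]$ up to a null set. As $\Gamma_j$ ends at $z_j^+$, \eqref{eq:sum} holds as well.

So $y\in\mathcal P$, and $T-T_y$ is a compactly supported cycle of the form $\sigma'\uu$. The signed measure $\sigma'$ has zero horizontal derivative, and hence vanishes. Finally, $y\mapsto T_y$ is continuous on a compact set. It is injective because $y^j$ can be read off from $\nu_j$.
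\end{proof}

For the first main result, put
$$s=\sqrt{4^{-\alpha}-\tfrac14},\qquad g=2^{-\alpha}-\tfrac12,\qquad L_0=\frac sg+\frac1{2s}.$$

\begin{theorem}\label{thm:GT}
Let $0<\alpha<1$, $c>0$ and $L>L_0$. Given $0\le\lambda_1\le\dots\le\lambda_n\le1$ and $w\in(0,1)^n$, define
$$B_j=\left(jL-\frac{w_j}{2s},\,0\right),\qquad C_j=\left(jL-\frac{1-w_j}{2s},\,1\right),$$
$$\mu^-=\frac c2\sum_{j=1}^n(\delta_{B_j}+\delta_{C_j}),\qquad \mu^+=c\sum_{q=1}^n\delta_{((n+1)L,\,\lambda_q)} .$$
Then every $T\in Path(\mu^-,\mu^+)$ satisfies
$$\M_{\alpha,c}(T)\ge c^\alpha\left(\binom{n+1}2L+ns+\frac n{4s}\right).$$
Equality is attained if and only if $w$ lies in the convex hull of the permutations of $\lambda$. In that case $y\mapsto cT_y$ is a homeomorphism from $GT(\lambda,w)$ onto the set of all optimal transport paths.
\end{theorem}

\begin{proof}
For $\rho=\frac12$ we have $\pi^\pm=(0,\pm s)$, $U^+=(\frac12,s)$ and $V^+=(-\frac12,s)$. Since
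$$C_j-B_j=\frac{w_j}sU^++\frac{1-w_j}sV^+,$$
the bar $(B_j,C_j,\frac12)$ is an ascending gate. It has $U_j\wedge v_j=1-w_j$ and $Q_j\subset[jL-\frac1{2s},jL]\times[0,1]$. Give each gate type $1$, and take $y^0$ empty and $y^n=\lambda$. This defines a frame with boundary $b=\mu^+-\mu^-$, and
$$E_\Sigma=ns,\qquad \ell(b)=\binom{n+1}2L+\frac n{4s}.$$
Conditions \eqref{eq:interlace} and \eqref{eq:sum} are exactly those defining $GT(\lambda,w)$.

In any tree for $b$, each interior vertex meets zero or two edges with $m_e\in\frac12+\Z$. These edges therefore form $n$ disjoint paths, which match the $2n$ sources in pairs. A path from $B_j$ to $C_j$ contributes at least $s$ to $E_G(x)$. By Lemma \ref{lem:lens}(b), a path between different gates contributes at least $g(L-\frac1{2s})>s$. Hence $E_G(x)\le ns$ forces each $B_j$ to be matched with $C_j$, and the frame is minimal. Now apply Propositions \ref{prop:frame} and \ref{prop:SH}.
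\end{proof}

\begin{remark}
Take any strictly interlacing array with entries in $(0,1)$, and read $\lambda$ and $w$ from it. The set of optimal paths then has dimension $\binom{n-1}2$. If $\lambda,w\in D^{-1}\Z^n$ for an integer $D\ge 1$, the paths that attain the bound and have all their horizontal segments at heights in $D^{-1}\Z$ correspond to the lattice points of $GT(D\lambda,Dw)$. They are therefore counted by the Kostka number of shape $D\lambda$ and content $Dw$ \cite[Section 7.10]{Stanley}.
\end{remark}

\begin{example}\label{ex:hex}
Six atoms suffice for a continuum of minimizers. Let $c=1$, $L>L_0$, and
$$\mu^-=\delta_{(0,\frac12)}+\tfrac12\delta_{(L,0)}+\tfrac12\delta_{(L,1)},\qquad \mu^+=\tfrac12\delta_{(2L,0)}+\tfrac12\delta_{(2L,1)}+\delta_{(3L,\frac12)} .$$
These data come from two vertical ascending gates, of types $1$ and $-1$, with $y^0=y^2=(\frac12)$. The frame is minimal by the matching argument above. Its patterns are $y^1=(t,1-t)$ for $0\le t\le\frac12$. So the optimal paths are exactly those of Figure \ref{fig:hex}, and each costs $4L+2s$.
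\end{example}

\begin{figure}[h]
\centering
\begin{tikzpicture}[>=latex,scale=0.95]
\foreach \p in {(0,1.5),(3,0),(3,3),(8,0),(8,3),(11,1.5)} \filldraw \p circle (1.5pt);
\draw[very thick,->] (0,1.5)--(3,1.5);
\draw[very thick,->] (3.75,0.75)--(7.25,0.75) node[midway,below]{height $t$};
\draw[very thick,->] (3.75,2.25)--(7.25,2.25) node[midway,above]{height $1-t$};
\draw[very thick,->] (8,1.5)--(11,1.5);
\draw[->] (3,0)--(3.75,0.75); \draw[->] (3,1.5)--(3.75,0.75);
\draw[->] (3,1.5)--(3.75,2.25); \draw[->] (3,3)--(3.75,2.25);
\draw[->] (7.25,0.75)--(8,0); \draw[->] (7.25,0.75)--(8,1.5);
\draw[->] (7.25,2.25)--(8,1.5); \draw[->] (7.25,2.25)--(8,3);
\end{tikzpicture}
\caption{The optimal paths of Example \ref{ex:hex}, with the horizontal segments shortened. Thick edges carry mass $1$ and thin edges carry mass $\frac12$.}
\label{fig:hex}
\end{figure}

\section{Non-uniqueness on an open set of data.}

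The data of Section 4 have special masses. For generic masses, no nonempty proper set of atoms has integer total mass, so the partly loaded edges must connect all the atoms. We therefore join the gates by flat bars, and prove that minimality then survives perturbation.

A \emph{string} $\Sigma$ is a sequence of bars $(z_{i-1},z_i,\rho_i)$, $1\le i\le r$, with $r\ge3$ and distinct points $z_0,\dots,z_r$. Put $\rho_0=\rho_{r+1}=0$ and $p_0=p_{r+1}=0$, and set
$$m_i=\rho_i-\rho_{i+1},\qquad f_i=p_i-p_{i+1},\qquad f(S)=\sum_{i\in S}f_i,\qquad E_\Sigma=\sum_ip_i\cdot v_i .$$
Adding integers to the masses $m_i$ does not change $E_G$. For any tree and placement, summation by parts gives $\sum_ef(S_e)\cdot(x_{e^+}-x_{e^-})=\sum_if_i\cdot z_i=E_\Sigma$. Hence
\begin{equation}\label{eq:parts}
E_G(x)-E_\Sigma=\sum_e\Big[N_{m_e}(x_{e^+}-x_{e^-})-f(S_e)\cdot(x_{e^+}-x_{e^-})\Big].
\end{equation}
The term of an edge is nonnegative if $f(S_e)\in K_{m_e}$. It is positive if $f(S_e)$ is interior to $K_{m_e}$ and the edge has positive length.

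Let $G_0$ be the tree formed by a path of $r$ edges from leaf $0$ to leaf $r$, with leaf $i$ attached to its $i$-th interior vertex. In the \emph{standard placement}, this vertex is placed at $z_i$. The $i$-th edge of the path has $m_e=\rho_i$ and $f(S_e)=p_i$.

\begin{definition}
A string is \emph{stable} if
\begin{itemize}
\item[(S1)] $m(S)\notin\Z$ for every nonempty proper subset $S$ of $\{0,\dots,r\}$;
\item[(S2)] $f_i$ is interior to $K_{m_i}$ for $0<i<r$;
\item[(S3)] $\inf_xE_G(x)>E_\Sigma$ for every tree $G\ne G_0$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:stable}
Stability is an open condition on the points $z_i$ and the numbers $\rho_i$. For a stable string, $E_G(x)\le E_\Sigma$ holds only for $G_0$ with its standard placement. In particular, a frame whose bars form a stable string, and which has no unit sources or targets as in Definition \ref{def:frame}(3), is minimal.
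\end{lemma}

\begin{proof}
Conditions (S1) and (S2) are open, since $p_i$ depends continuously on the bar. Under (S1), Lemma \ref{lem:lens} shows that $E_G$ is jointly continuous in $x$ and the data, and locally uniformly coercive in $x$. So its minimum is attained and is continuous in the data, and (S3) is open too.

Suppose that $E_G(x)\le E_\Sigma$. Then $G=G_0$ by (S3). By \eqref{eq:parts} and (S2), the edges at the leaves $1,\dots,r-1$ have length zero.
\end{proof}

Call a string \emph{proper} if its first and last bars are flat, $Q_i$ lies strictly to the right of $z_0$ for $i>1$, and $Q_i$ lies strictly to the left of $z_r$ for $i<r$.

\begin{lemma}\label{lem:block}
There is an open set $O\subset(0,1)^3$, having $(0,0,0)$ in its closure, with the following property. Let $(\rho_1,\rho_2,\rho_3)\in O$. Every ascending gate $(z_1,z_2,\rho_2)$ extends, for all large $R$, to a stable proper string of three bars with these values $\rho_i$ and with $h(z_0)=-R$, $h(z_3)=R$.
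\end{lemma}

\begin{proof}
Write $\pi=\pi^+$. Let $O$ be the open set of triples for which $\sum\chi_i\pi(\rho_i)$ is interior to $K_{\sum\chi_i\rho_i}$ for each of
\begin{equation}\label{eq:chi}
\chi=(1,-1,0),\quad(0,1,-1),\quad(1,0,-1),\quad(1,-1,1).
\end{equation}
We claim that $(\rho-\delta,\rho,\rho+\delta)\in O$ for every $\rho\in(0,1)$ and all small $\delta>0$.

After a change of sign, the first three conditions concern a vector $t\pi'(\rho)+o(t)$ and the set $K_t$, where $t=\delta$ or $t=2\delta$. The first inequality in \eqref{eq:lens} is strict, because its left side is $O(t)$. The two sides of the second inequality are $1-t(1+\beta'(\rho))+o(t)$ and $1-\alpha t+o(t)$. It is strict as well, because
$$1+\beta'(\rho)=\alpha\left(\rho^{2\alpha-1}+(1-\rho)^{2\alpha-1}\right)>\alpha\big(\rho+(1-\rho)\big)=\alpha .$$

The fourth condition concerns the vector $\pi(\rho)+\delta^2\pi''(\rho)+o(\delta^2)$ and the set $K_\rho$. Any smooth nonvanishing vector function $X$ satisfies $X\cdot X''\le|X|\,|X|''$. Apply this to $U^+(\rho)$ and $V^+(\rho)$. Both have second derivative $\pi''$, and their lengths $\rho^\alpha$ and $(1-\rho)^\alpha$ have negative second derivatives. So $U^+\cdot\pi''<0$ and $V^+\cdot\pi''<0$. Thus $\pi''$ points strictly into both discs, and the claim follows.

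Now fix a triple in $O$ and a gate, so that $p_2=\pi(\rho_2)$. Choose the first and third bars flat, with directions slightly less steep than $U^+(\rho_1)$ and $U^+(\rho_3)$. Then $p_1$ and $p_3$ are close to $\pi(\rho_1)$ and $\pi(\rho_3)$, whatever the lengths of these bars. So the four conditions still hold with $p_i$ in place of $\pi(\rho_i)$. Extend the two bars to the heights $-R$ and $R$. For large $R$ the string is proper.

The vectors \eqref{eq:chi} say that $f(S)$ is interior to $K_{m(S)}$ for $S=\{1\}$, $\{2\}$, $\{1,2\}$ and $\{1,3\}$. Up to complements, the remaining sets are $\{i,\dots,3\}$ with $1\le i\le3$, and for these $f(S)=p_i\in K_{\rho_i}$. This gives (S1) and (S2). If $G\ne G_0$, its inner edge separates $\{1,2\}$ or $\{1,3\}$ from the other leaves. By \eqref{eq:parts}, the inequality $E_G(x)\le E_\Sigma$ would force the inner edge and the edges at the leaves $1$ and $2$ to have length zero. This is impossible, as $z_1\ne z_2$. Since the minimum of $E_G$ is attained, (S3) follows.
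\end{proof}

\begin{lemma}\label{lem:glue}
Let $\Sigma$ and $\Sigma'$ be stable proper strings with points $z_0,\dots,z_r$ and $z'_0,\dots,z'_{r'}$, where $h(z_r)=h(z_0')$. Assume that $1$, the $\rho_i$ and the $\rho_i'$ are rationally independent. Translate $\Sigma'$ so that $z_0'=z_r+D\uu$, and join the two strings by the bar $(z_r,z_0',\varepsilon)$. If $D$ is large enough, the resulting string $\Sigma_\varepsilon$ is stable and proper for all sufficiently small $\varepsilon>0$.
\end{lemma}

\begin{proof}
The new bar is flat, with $p=(\varepsilon^\alpha-\varepsilon)\uu$. Hence $\Sigma_\varepsilon$ is proper, and
$$E_{\Sigma_\varepsilon}=E_\Sigma+E_{\Sigma'}+(\varepsilon^\alpha-\varepsilon)D .$$

\emph{Condition (S1).} If $S$ consists of all the points of one of the two strings, then $m(S)=\pm\varepsilon$. For every other nonempty proper $S$, the number $m(S)$ is within $\varepsilon$ of a nontrivial integer combination of the $\rho_i$ and $\rho'_i$. So (S1) holds for small $\varepsilon$. Moreover $N_{m(S)}(v)\ge g_0|v|$ for all these other sets, with $g_0>0$ independent of $D$ and of small $\varepsilon$. Fix $D>(E_\Sigma+E_{\Sigma'}+1)/g_0$.

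\emph{Condition (S2).} Only the points $z_r$ and $z'_0$ need checking. At $z_r$ we need $p_r-(\varepsilon^\alpha-\varepsilon)\uu$ to be interior to $K_{\rho_r-\varepsilon}$. The second inequality in \eqref{eq:lens} is strict by continuity, because the last bar of $\Sigma$ is flat. The direction $\omega=v_r/|v_r|$ satisfies $\omega\cdot\uu>0$. So for small $\varepsilon$ the first inequality reads
$$|\rho_r^\alpha\omega-\varepsilon^\alpha\uu|=\rho_r^\alpha-(\omega\cdot\uu)\varepsilon^\alpha+o(\varepsilon^\alpha)<(\rho_r-\varepsilon)^\alpha .$$
After a change of sign, the same computation applies at $z_0'$.

\emph{Condition (S3).} Suppose that it fails along a sequence $\varepsilon\to0$. We may assume that one tree $G\ne G_0$ has placements $x^\varepsilon$ with $E_G(x^\varepsilon)\le E_{\Sigma_\varepsilon}$. Some edge of $G$ must separate the leaves of $\Sigma$ from those of $\Sigma'$. Otherwise the path from $z_r$ to $z_0'$ would contribute at least $g_0D>E_{\Sigma_\varepsilon}$.

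Let $a$ and $a'$ be the ends of this edge. Deleting it leaves a tree for $\Sigma$ with one edge subdivided by $a$, and a tree for $\Sigma'$ with one edge subdivided by $a'$. The edges of these two trees have bounded total length, so we may assume that $x^\varepsilon\to x$. Let $F$ and $F'$ be the energies of the two subdivided trees, computed with the original masses of $\Sigma$ and $\Sigma'$. By the triangle inequality and Lemma \ref{lem:stable}, $F\ge E_\Sigma$ and $F'\ge E_{\Sigma'}$.

By Lemma \ref{lem:lens}(c), replacing the masses of $\Sigma_\varepsilon$ by the original ones changes these energies by $O(\varepsilon)$. Since $(\varepsilon^\alpha-\varepsilon)\uu\in K_\varepsilon$, we obtain
$$\big[F(x^\varepsilon)-E_\Sigma\big]+\big[F'(x^\varepsilon)-E_{\Sigma'}\big]+(\varepsilon^\alpha-\varepsilon)\big[\uu\cdot(x^\varepsilon_{a'}-x^\varepsilon_a)-D\big]\le C\varepsilon .$$
Letting $\varepsilon\to0$ gives $F(x)=E_\Sigma$ and $F'(x)=E_{\Sigma'}$. Dropping the first two terms and dividing by $\varepsilon^\alpha$ gives, in the limit,
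\begin{equation}\label{eq:gap}
\uu\cdot(x_{a'}-x_a)\le D .
\end{equation}

By Lemma \ref{lem:stable}, once $a$ and $a'$ are suppressed, each of the two trees is the tree $G_0$ of its string, in standard placement. If $a$ subdivides the edge of the $i$-th bar, then $x_a\in Q_i$ by \eqref{eq:Q}. If it subdivides the edge at a leaf $i$ with $0<i<r$, then $x_a=z_i$. The same holds for $a'$. Both strings are proper, so \eqref{eq:gap} forces $a$ to subdivide the edge of the last bar of $\Sigma$, and $a'$ that of the first bar of $\Sigma'$. But then $G=G_0$, a contradiction.
\end{proof}

Let $\mathcal D_N$ be the manifold of all data consisting of $N$ distinct points of $\R^2$ and $N$ nonzero real masses of sum zero. Each element defines a boundary $\mu^+-\mu^-$, with $\mu^+$ and $\mu^-$ its positive and negative parts.

\begin{theorem}\label{thm:open}
Let $0<\alpha<1$, $c>0$ and $\eta>0$, and let $n\ge2$ and $k\ge2n$ be integers. There is a nonempty open subset of $\mathcal D_{4k}$ on which $\mu^-(\R^2)<(n+\eta)c$ and the following hold.
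\begin{itemize}
\item[(a)] The set of all $\M_{\alpha,c}$-optimal paths from $\mu^-$ to $\mu^+$ is homeomorphic to a compact convex polytope of dimension $(n-1)(k-n-1)$.
\item[(b)] Every optimal path is a finite graph, and none is cycle-free.
\item[(c)] Any two optimal paths that correspond to relative interior points of the polytope coincide in a neighborhood of the atoms.
\end{itemize}
\end{theorem}

In particular, $n=2$ gives every dimension $d\ge1$, with $4(d+3)$ atoms and total mass below $(2+\eta)c$. The choice $k=2n$ gives dimension $(n-1)^2$ with $8n$ atoms.

\begin{proof}
\emph{Step 1: one frame.} We use $k$ gates, ascending for odd $j$ and descending for even $j$. The first $n$ have type $1$, the last $n$ have type $-1$, and the others have type $0$. The lists $y^0$ and $y^k$ are empty, so $n_j=\min\{j,n,k-j\}$. Take $I_j=[-1-j,1+j]$.

Call an array \emph{strict} if every inequality in \eqref{eq:interlace} is strict, apart from those that compare an adjoined end height with itself. Choosing one row after another, we find a strict array $\bar y$ with entries in $(-1,1)$. For this array the number $t_j=\sum_q|a_q-o_q|$ satisfies $0<t_j<\mathcal L^1(I_j)$.

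Choose $k$ triples in the set $O$ of Lemma \ref{lem:block}, with entries less than $\eta/(4k)$, such that these $3k$ numbers and $1$ are rationally independent. Let gate $j$ carry the middle entry of the $j$-th triple, and have height interval $I_j$. Shape it so that the side of $Q_j$ parallel to $V_j$ has vertical extent $t_j$. Then $\bar y$ satisfies \eqref{eq:sum}.

Extend each gate to a string of three bars by Lemma \ref{lem:block}, with a common large $R$. For descending gates use the reflection in the horizontal axis, which preserves every $K_\rho$. Each string ends at the height where the next one starts. Join them successively by Lemma \ref{lem:glue}, choosing each $\varepsilon<\eta/(4k)$ so that rational independence is kept. Horizontal translations do not affect the patterns.

We obtain a stable string with $4k$ points. The regions of non-consecutive bars are disjoint. Those of consecutive bars meet only at their common endpoint, and otherwise lie strictly on opposite sides of the horizontal or the vertical line through it. So the string is a frame. By (S1), all $4k$ points are atoms of its boundary. The negative part of the boundary has mass at most $n+\sum_i\rho_i<n+\eta$. All these properties, as well as the strict nesting of the intervals $I_j$, persist under small changes of the points $z_i$ and the numbers $\rho_i$.

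\emph{Step 2: nearby data.} With the types fixed, the $4k-1$ numbers $\rho_i$ are affine coordinates on the hyperplane of masses of sum zero. Thus every element of $\mathcal D_{4k}$ near the one just built is the boundary of a nearby frame. This frame is minimal by Lemma \ref{lem:stable}. It remains to find patterns. Equation \eqref{eq:sum} can be written as
$$|y^j|-|y^{j-1}|=d_j,\qquad d_j=-U_j\wedge v_j-\int h\,d\zeta_j .$$
Since $y^0$ and $y^k$ are empty, these equations are compatible exactly when
$$\Phi(z,\rho):=\sum_{j=1}^kd_j=0 .$$
This holds for the frame of Step 1, and we restore it for nearby data by a rotation.

For fixed $\rho$ the vectors $U_j$ are fixed, so $\Phi$ is linear in $z$. Let $R_\vartheta$ be the rotation by the angle $\vartheta$, and let $J=R_{\pi/2}$. Then
$$\Phi(R_\vartheta z,\rho)=\Phi(z,\rho)\cos\vartheta+\Phi(Jz,\rho)\sin\vartheta,\qquad -\Phi(Jz,\rho)=\sum_j\big(U_j\cdot v_j+\ell(\zeta_j)\big).$$
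For the frame of Step 1, the last sum is the quantity \eqref{eq:costTy} computed with the flat bars left out. It is therefore the total cost of the zigzags and the horizontal unit segments of $T_{\bar y}$, which is positive. Hence for all nearby data there is an angle $\vartheta$ with $\Phi(R_\vartheta z,\rho)=0$, and $\vartheta\to0$ as the data tend to those of Step 1. The cost $\M_H$ is invariant under rotations. So we may replace $z$ by $R_\vartheta z$ and assume that $\Phi=0$.

\emph{Step 3: conclusion.} Add a small constant to each row of $\bar y$, so that its sum becomes $d_1+\dots+d_j$. The result is a strict pattern for the new frame. The only equations defining $\mathcal P$ prescribe the sums of the rows $1,\dots,k-1$. Therefore
$$\dim\mathcal P=\sum_{j=1}^{k-1}(n_j-1)=n(k-n)-(k-1)=(n-1)(k-n-1),$$
and Proposition \ref{prop:frame} gives (a).

Each optimal path is some $T_y$, and is thus a finite graph. Its segments all carry mass to the right, so none of them cancel. The flat bars and the zigzags form an arc from the first atom to the last. The horizontal segment given by the single entry of $y^1$ joins two points of this arc and is not contained in it. So the support contains a loop, which proves (b).

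The relative interior of $\mathcal P$ consists of the strict patterns. For these, the horizontal unit segments avoid the atoms. The first and last segments of each zigzag have positive length, and their directions and multiplicities depend only on the gate and its type. This proves (c).
\end{proof}

\begin{remark}
For the cost $\M_\alpha$, it is asked in \cite[Remark 1.4]{CMS} whether two minimizers with integer masses that agree near the atoms must agree everywhere; see also \cite{Cherkashin}. Part (c) and Example \ref{ex:hex} show that the analogous principle fails for $\M_{\alpha,c}$. They do not decide the question for $\M_\alpha$.

In Theorem \ref{thm:open} the atoms vary in the plane and their number is fixed. The theorem makes no claim about the larger space of boundaries used in \cite[Theorem 1.1]{CMS}, where a perturbation may add atoms. We also leave open whether non-uniqueness can occur on an open set of data in $\R^m$ for $m\ge3$, or in the plane with total mass between $c$ and $2c$.
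\end{remark}

\begin{thebibliography}{99}

\bibitem{BCRT} M. Basok, D. Cherkashin, N. Rastegaev and Y. Teplitskaya, \emph{On uniqueness in Steiner problem}, arXiv:1809.01463.

\bibitem{BW} A. Brancolini and B. Wirth, \emph{General transport problems with branched minimizers as functionals of 1-currents with prescribed boundary}, Calc. Var. Partial Differential Equations 57 (2018); arXiv:1705.00162.

\bibitem{CMS} G. Caldini, A. Marchese and S. Steinbr\"uchel, \emph{Generic uniqueness of optimal transportation networks}, Calc. Var. Partial Differential Equations 62 (2023); arXiv:2205.05023.

\bibitem{CFM} A. Chambolle, L. Ferrari and B. Merlet, \emph{Strong approximation in $h$-mass of rectifiable currents under homological constraint}, Adv. Calc. Var. 14 (2021); arXiv:1806.05046.

\bibitem{Cherkashin} D. Cherkashin, \emph{A short proof of Oblakov's theorem}, arXiv:2608.22585.

\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.

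\bibitem{IT} A. O. Ivanov and A. A. Tuzhilin, \emph{Uniqueness of Steiner minimal trees on boundaries in general position}, Sb. Math. 197 (2006).

\bibitem{KT} A. Knutson and T. Tao, \emph{The honeycomb model of $GL_n(\mathbb C)$ tensor products I: proof of the saturation conjecture}, J. Amer. Math. Soc. 12 (1999), 1055--1090.

\bibitem{LSW} J. Lohmann, B. Schmitzer and B. Wirth, \emph{Formulas for the $h$-mass on $1$-currents with coefficients in $\R^m$}, arXiv:2407.10158.

\bibitem{MM} A. Marchese and A. Massaccesi, \emph{The Steiner tree problem revisited through rectifiable $G$-currents}, Adv. Calc. Var. 9 (2016), 19--39.

\bibitem{PP} A. Pluda and M. Pozzetta, \emph{Minimizing properties of networks via global and local calibrations}, arXiv:2206.11034.

\bibitem{Simon} L. Simon, \emph{Lectures on Geometric Measure Theory}, Australian National University, 1983.

\bibitem{Stanley} R. P. Stanley, \emph{Enumerative Combinatorics, Volume 2}, Cambridge University Press, 1999.

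\bibitem{SX} H. Sun and Q. Xia, \emph{Optimal transport paths with capacity induced cost function}, arXiv preprint, October 2025.

\bibitem{xia} Q. Xia, \emph{Optimal paths related to transport problems}, Commun. Contemp. Math. 5 (2003), 251--279.

\bibitem{XS} Q. Xia and H. Sun, \emph{Transport multi-paths with capacity constraints}, arXiv:2402.07106.

\end{thebibliography}

\end{document}
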